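# Dimension-Free Online Rounding for Semidefinite Covering with Bounded Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online quantum hypergraph covering, $n$ matrices $0\preceq A_i\preceq I$ are revealed one dimension at a time, and an algorithm must keep buying copies of them so that their sum dominates the identity. The known online rounding procedure loses a factor that grows with the dimension. We remove this dependence. Suppose that all traces are at most $k$ and that the adversary is oblivious. For arbitrary costs, we round any nondecreasing fractional solution $x$ online to an integer solution $z$ that costs at most $1+\varepsilon$ times as much in expectation and satisfies
$$\sum_i z_iA_i\succeq(1-\varepsilon)\sum_i x_iA_i-O(\varepsilon^{-1}\log(k/\varepsilon))\,I$$
at all times. This gives an $O(\log n\log 2k)$-competitive algorithm for quantum hypergraph covering, and the tight ratio $\Theta(\log n)$ for matrices of rank one. For unit costs, a fractional cover can be rounded online with loss $\ln k+O(\ln\ln k)$. The leading term is optimal even for offline set cover.

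**Keywords and phrases** online algorithms, semidefinite programming, randomized rounding, quantum hypergraphs

## 1 Introduction

Many online algorithms have two parts. One maintains a fractional solution to a relaxation, and the other rounds that solution as it evolves. For online set cover with $n$ sets and $m$ elements, the first part loses $O(\log n)$ and the second loses $O(\log m)$ [3, 7].

The size of the universe is not the right parameter for the second loss. If every set has at most $k$ elements, the integrality gap is at most $1+\ln k$ [18]. Similar offline bounds hold for covering integer programs whose normalized columns sum to at most $k$ [8, 9]. Gupta and Nagarajan [13] obtained an online rounding loss logarithmic in the number of nonzeros per column, by sampling and then fixing each violated constraint separately.

Elad, Kale and Naor [10] brought this framework to semidefinite programs. Sets become positive semidefinite matrices, and the arrival of an element becomes the arrival of a dimension. They gave an $O(\log n)$-competitive fractional algorithm and a rounding procedure with loss $O(R(\log m+\log n))$, where $m$ is the dimension and $R$ bounds the eigenvalues. For the quantum hypergraph covering problem of Ahlswede and Winter [1], where $R=1$, they state a competitive ratio of $O(\log n\log m)$. Like its offline predecessors [1, 23], their rounding rests on a matrix Chernoff bound [22], which brings in the dimension. Later work on online semidefinite programs treats fractional solutions with predictions [12] and matrix-valued variables [20].

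The matrix analogue of the size of a set is the trace. Can the trace replace the dimension in online rounding? Independent sampling cannot achieve this, since by coupon collecting it loses $\Omega(\log m)$ even in rank one. The classical method of fixing violations does not carry over either. An uncovered direction may receive only a $1/m$ contribution from each matrix, and covering two directions does not cover their span.

Offline, dimension-free spectral rounding is the subject of the Kadison–Singer theorem [19]. That theorem now has polynomial-time versions [11, 14], including one with logarithmic dependence on the rank [15]. Earlier one-sided algorithms for rank-one matrices [2, 17] incur an additive cost proportional to the dimension. All of these methods use the entire matrices and the final fractional solution. To our knowledge, no dimension-free rounding was known in the model of [10], even in rank one.

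### 1.1 Results

Throughout, the matrices satisfy $0\preceq A_i\preceq I$ and $\operatorname{tr}A_i\le k$, where $k\ge1$, and the adversary is oblivious. One may always take $k$ to be the largest rank, so $k\le m$.

Our main result is an online rounding algorithm for arbitrary costs (Theorem 1). It loses a factor $1+\varepsilon$ in expected cost. In coverage it loses a factor $1-\varepsilon$ and an additive term $O(\varepsilon^{-1}\log(k/\varepsilon))I$. The coverage guarantee holds at every step with probability one. No bound depends on the dimension, the number of matrices, the number of steps, or the spread of the costs. Section 5 gives a bicriteria version under box constraints.

In Section 6 we apply this to quantum hypergraph covering.

- There is an $O(\log n\log 2k)$-competitive algorithm for arbitrary costs (Theorem 8). A product of two logarithms is in general unavoidable in polynomial time, already for set cover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [16].
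- For matrices of rank at most one, the optimal randomized competitive ratio is $\Theta(\log n)$, unconditionally (Theorem 9).
- For unit costs and known $k$, the rounding loss is $\ln k+O(\ln\ln k)$ (Theorem 10). To first order, rounding noncommuting matrices online costs no more than rounding sets offline. For general costs we prove only $O(\log 2k)$.

**Techniques.** We first show that a random sample can be repaired in hindsight by a very cheap *fractional* solution. The proof uses the potential $-\ln\det(I-e^{-H})$. Far from the boundary of the semidefinite cone, it behaves like the trace exponential of [1]. Near the boundary it is a barrier, playing the role of the one in [5]. On diagonal matrices it has the form of Srinivasan's product estimator [21]. To handle general costs, we let the different cost scales share one error budget, using the parallel sum of matrices [4].

This repair depends on dimensions that have not yet arrived. We compete with it online by the multiplicative update of [7], applied along violated directions as in [10]. Since the repair lies below a multiple of the given fractional solution, a warm start makes the competitive ratio of this step independent of $n$. Finally, we round the repair recursively.

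## 2 Model and Definitions

Matrices are real and symmetric, $A\bullet B=\operatorname{tr}(AB)$, and $A\succeq B$ means that $A-B$ is positive semidefinite. Inequalities, minima, maxima and rounding of vectors are coordinatewise.

### 2.1 The Rounding Problem

We use the model of [10, Section 5]. Costs $c_1,\dots,c_n>0$ are given. At step $t$ the algorithm sees matrices $A_i^{(t)}$ of dimension $m_t\ge m_{t-1}$, where $A_i^{(t-1)}$ is the top-left block of $A_i^{(t)}$. The input is *$k$-bounded* if $0\preceq A_i^{(t)}\preceq I$ and $\operatorname{tr}A_i^{(t)}\le k$ for all $i,t$. We write $\mathcal A_tx=\sum_ix_iA_i^{(t)}$.

A rounding algorithm also receives vectors $0=x^{(0)}\le x^{(1)}\le\cdots$. At step $t$ it must output an integer vector $z^{(t)}\ge z^{(t-1)}$, where $z^{(0)}=0$. The whole input is fixed independently of the algorithm's random choices.

A *piece* is a pair $s=(i,t)$ whose *mass* $p_s=x_i^{(t)}-x_i^{(t-1)}$ is positive. It inherits the cost and the matrices of $i$. For a vector $y$ indexed by pieces, we put $y_i^{(t)}=\sum_{t'\le t}y_{(i,t')}$.

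**Set cover and experimental design as special cases.** Diagonal $0/1$ matrices give online set cover with sets of size at most $k$. Matrices $A_i=v_iv_i^T$ with $\|v_i\|\le1$ give $k=1$. Here $v_i$ can be viewed as a measurement, with unit noise, in a linear model whose parameters are introduced one at a time. The constraint $\mathcal A_tz\succeq I$ says that least squares estimates every unit linear combination of the current parameters with variance at most one.

## 3 The Rounding Algorithm

### 3.1 Intuition

Sample each matrix with probability $x_i$. In high dimension the sample will cover some directions poorly. We will show that it can nevertheless be corrected by a fractional vector $y\le2x$ whose expected cost is a tiny fraction of $c\cdot x$.

Finding such a correction is an online fractional covering problem. Multiplicative updates pay the logarithm of the ratio between the largest and the initial value of a variable. We start the variables at $\delta x$ and cap them at $2x$, so we pay only $\ln(2/\delta)$. The initial amount $\delta x$ is never bought. It is absorbed in the factor $1-\varepsilon$.

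The correction found in this way is still much cheaper than $x$. We sample it in turn, correct the second sample, and continue. The costs and the errors both form geometric series.

### 3.2 Algorithm Description

The first procedure receives, along with the usual input, a symmetric *demand* $C_t$ of dimension $m_t$ at each step. Demands need not be monotone or positive semidefinite.

---

**Algorithm 1** Online repair with parameter $\delta\in(0,1)$

At step $t$:

1. For each new piece $s$, create a variable $q_s=\delta p_s$.
2. While some unit vector $v$ satisfies $v^T\big(\sum_sq_sA_s^{(t)}-C_t\big)v<-1$:
   - Put $a_s=v^TA_s^{(t)}v$.
   - Raise each $q_s<2p_s$ continuously at rate $a_sq_s/c_s$, until $\sum_sa_sq_s=v^TC_tv$.
3. Output $r^{(t)}$, where $r_i^{(t)}$ is the sum of $q_s-\delta p_s$ over the pieces of $i$.

---

For the main procedure, fix $\varepsilon\in(0,1/2]$. Put $\gamma=\varepsilon/20$, $\eta=\varepsilon/(80\ln(4/\varepsilon))$, and
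$$D_0=1+\frac2\gamma\ln\Big(1+\frac{384k^2}{\gamma^3\eta^2}\Big).\tag{1}$$

Replace each index $i$ by copies $j=0,1,\dots$, created when needed. Copy $j$ has fractional value $\min\{1,\max\{0,x_i-j\}\}$, and the output for $i$ is the sum of the outputs for its copies. We may thus assume that $0\le x\le1$.

---

**Algorithm 2** Recursive rounding

Each level $\ell\ge0$ has independent thresholds $U_i^{[\ell]}$, uniform in $(0,1)$, and its own run of Algorithm 1 with $\delta=\varepsilon/2$.

At step $t$, set $x^{[0]}=x^{(t)}$. For $\ell=0,1,\dots$, as long as $x^{[\ell]}\ne0$:

1. Set $z_i^{[\ell]}=1$ if $U_i^{[\ell]}\le x_i^{[\ell]}$, and $z_i^{[\ell]}=0$ otherwise.
2. Give Algorithm 1 the vector $x^{[\ell]}$ and the demand
$$C_t=(1-\varepsilon/2)\mathcal A_tx^{[\ell]}-\mathcal A_tz^{[\ell]}-2D_0I.$$
Call its output $r^{[\ell]}$.
3. Set $x^{[\ell+1]}=\min\{1,4r^{[\ell]}\}$.

All vectors of the remaining levels are zero. Output $z^{(t)}=z^{[0]}+5\max_{\ell\ge1}z^{[\ell]}$.

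---

▶ **Theorem 1.** *Given $k\ge1$ and $\varepsilon\in(0,1/2]$, let $D=4D_0+2=O(\varepsilon^{-1}\log(k/\varepsilon))$. On every $k$-bounded input, Algorithm 2 outputs nondecreasing integer vectors such that, for every $t$:*

- *$\mathcal A_tz^{(t)}\succeq(1-\varepsilon)\mathcal A_tx^{(t)}-DI$ with probability one;*
- *$\mathbb E[c\cdot z^{(t)}]\le(1+\varepsilon)\,c\cdot x^{(t)}$;*
- *$\lfloor x^{(t)}\rfloor\le z^{(t)}\le6\lceil x^{(t)}\rceil$.*

The proof uses three lemmas. The first supplies the repair in hindsight and is proved in Section 4.

▶ **Lemma 2.** *Consider a finite sequence of pieces with masses $p_s$, costs $c_s$, and matrices $0\preceq A_s\preceq I$ of one dimension and of trace at most $k$. Let $\xi_s$ be independent Poisson variables with means $p_s$. Let $\gamma\in(0,1/5]$ and $\eta\in(0,1]$, and define $D_0$ by (1). There are random variables $y_s\in[0,p_s]$ such that $\mathbb E\sum_sc_sy_s\le\eta\sum_sc_sp_s$ and, for every $S$,*
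$$\sum_{s\le S}\big(\xi_s+y_s-(1-5\gamma)p_s\big)A_s\succeq-D_0I.$$

▶ **Lemma 3.** *Fix $T$. Suppose that some $y$ satisfies $0\le y_s\le2p_s$ and $\mathcal A_ty^{(t)}\succeq C_t$ for all $t\le T$. Then Algorithm 1 completes these steps in at most $2\|x^{(T)}\|_1$ iterations. Its outputs are nondecreasing and satisfy $0\le r^{(t)}\le2x^{(t)}$. Moreover,*
$$\mathcal A_t(r^{(t)}+\delta x^{(t)})\succeq C_t-I\quad(t\le T),\qquad c\cdot r^{(T)}\le\ln(2/\delta)\;c\cdot y^{(T)}.$$

**Proof.** Call $s$ *saturated* if $q_s=2p_s$. During an iteration, each variable with $a_s>0$ grows exponentially until it is saturated. If all of them are saturated, then $\sum a_sq_s\ge\sum a_sy_s\ge v^TC_tv$. So each iteration ends. Since $a_s\le1$, it raises $\sum q_s$ by at least one, which bounds the number of iterations. The remaining claims other than the cost bound are immediate from the algorithm.

For the cost, let $\Psi=\sum_sc_sy_s\ln(2p_s/q_s)$. The sum runs over all pieces of the first $T$ steps, with $q_s=\delta p_s$ for those not yet created. Then $\Psi\ge0$, and initially $\Psi=\ln(2/\delta)\,c\cdot y^{(T)}$.

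During an iteration, let $F$ be the set of saturated pieces and $N$ the set of the other existing pieces. The rate at which $\Psi$ decreases is
$$\sum_{s\in N}a_sy_s\ \ge\ v^TC_tv-\sum_{s\in F}a_sy_s\ \ge\ v^TC_tv-\sum_{s\in F}a_sq_s\ \ge\ \sum_{s\in N}a_sq_s.$$
The last expression is the rate at which $c\cdot r$ increases. ◀

▶ **Lemma 4.** *At every step $t$ and level $\ell$, with probability one, $0\le r^{[\ell]}\le2x^{[\ell]}$ and*
$$\mathcal A_t(z^{[\ell]}+r^{[\ell]})\succeq(1-\varepsilon)\mathcal A_tx^{[\ell]}-\tfrac D2I.\tag{2}$$
*Moreover, $\mathbb E[c\cdot r^{[\ell]}]\le\frac{\varepsilon}{40}\,\mathbb E[c\cdot x^{[\ell]}]$.*

**Proof.** We use induction on $\ell$. Condition on the thresholds of the earlier levels. This fixes the nondecreasing input of level $\ell$, whose index we now suppress. Fix a horizon $T$.

We couple the thresholds with Poisson processes. For each $i$, draw an independent Poisson variable $K_i$ of mean one. If $K_i\ge1$, place one point at $U_i$ and $K_i-1$ further independent uniform points in $(0,1)$. If $K_i=0$, place none. The result is a Poisson process of rate one.

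Let $\xi_{(i,t)}$ count its points in $(x_i^{(t-1)},x_i^{(t)}]$. These counts are independent Poisson variables whose means are the masses of the pieces. Put $\alpha=\Pr[K_i\ge1]=1-1/e$. Since $\mathbb E\max\{K_i-1,0\}=1-\alpha$,
$$\mathbb E[\xi^{(t)}\mid U]=\alpha z^{(t)}+(1-\alpha)x^{(t)}.$$

Apply Lemma 2 to the pieces in order of arrival, with the final matrices $A_i^{(T)}$. Let $y'$ be the resulting repair and put $y=\mathbb E[y'\mid U]/\alpha$. As $\alpha\ge1/2$, we have $0\le y_s\le2p_s$ and $\mathbb E[c\cdot y^{(T)}]\le2\eta\,c\cdot x^{(T)}$.

Take conditional expectations in the matrix inequality of Lemma 2 and divide by $\alpha$. This gives
$$\mathcal A_T(z^{(t)}+y^{(t)})\succeq(1-10\gamma)\mathcal A_Tx^{(t)}-2D_0I\qquad(t\le T).$$
Since $10\gamma=\varepsilon/2$, the top-left block of dimension $m_t$ reads $\mathcal A_ty^{(t)}\succeq C_t$.

So Lemma 3 applies for almost every $U$. It gives the bounds on $r$, inequality (2), and
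$$\mathbb E[c\cdot r^{(T)}]\le2\eta\ln(4/\varepsilon)\,c\cdot x^{(T)}=\tfrac{\varepsilon}{40}\,c\cdot x^{(T)}.\qquad◀$$

**Proof of Theorem 1.** Fix $t$ and write $\mathcal A=\mathcal A_t$ and $x=x^{(t)}$. Lemma 4 gives
$$\mathbb E[c\cdot z^{[\ell]}]=\mathbb E[c\cdot x^{[\ell]}]\le(\varepsilon/10)^\ell\,c\cdot x.\tag{3}$$
The expected cost is therefore at most $\big(1+5\sum_{\ell\ge1}(\varepsilon/10)^\ell\big)c\cdot x\le(1+\varepsilon)c\cdot x$.

If $\|x^{[\ell]}\|_1\le1$, then all demands of level $\ell$ so far are at most $I$, and hence $r^{[\ell]}=0$. By (3) and Markov's inequality, the number of nonzero levels is almost surely finite, with expectation $O(\log(2+c\cdot x/\min_ic_i))$.

For coverage, we claim that $r^{[\ell]}\le\frac14x^{[\ell+1]}+2z^{[\ell+1]}$. This is clear in coordinates where $4r_i^{[\ell]}\le1$. In the others, $x_i^{[\ell+1]}=z_i^{[\ell+1]}=1$ and $r_i^{[\ell]}\le2$. Combining the claim with (2) at level $\ell+1$, and using $1-\varepsilon\ge1/2$, we get
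$$\mathcal Ar^{[\ell]}\preceq\tfrac12\Big(5\mathcal Az^{[\ell+1]}+\mathcal Ar^{[\ell+1]}+\tfrac D2I\Big).$$
Iterating,
$$\mathcal Ar^{[0]}\preceq5\sum_{\ell\ge1}2^{-\ell}\mathcal Az^{[\ell]}+\tfrac D2I\preceq\mathcal A\Big(5\max_{\ell\ge1}z^{[\ell]}\Big)+\tfrac D2I.$$
Substituting this into (2) at level zero proves the coverage bound.

Finally, all the vectors are nondecreasing in time. A copy with value zero has output zero, a copy with value one has output at least one, and every copy has output at most six. ◀

**Running time.** An iteration of Algorithm 1 computes an eigenvector and solves a monotone equation in one variable. We treat these as primitives in real arithmetic. Each level performs at most $2\sum_i\lceil x_i\rceil$ iterations.

If $x$ has large entries, round $x'=\min\{x,\lceil2/\varepsilon\rceil\}$ with parameter $\varepsilon/2$ and add $\lfloor x-x'\rfloor$. The floor discards at most $\varepsilon x/2$, so Theorem 1 still holds with $D$ larger by a constant factor. The expected number of operations is then polynomial in $n$, $m_t$, $t$, $1/\varepsilon$ and $\log(\max c_i/\min c_i)$.

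## 4 Repairing a Sample in Hindsight

In this section we prove Lemma 2. We may split a piece into consecutive pieces with the same matrix and cost, distributing its Poisson count randomly in proportion to their masses. The new counts are again independent Poisson variables, and a repair for the refined sequence sums to a repair for the original one.

### 4.1 The Potential

For $H\succ0$, define
$$\Phi(H)=-\ln\det(I-e^{-H})\ge0,\qquad Y(H)=(e^H-I)^{-1}.$$

▶ **Lemma 5.** *Let $H\succ0$, $0\preceq A\preceq I$ and $g=A\bullet Y(H)$. If $w\in\mathbb R$ satisfies $1+g(1-e^{-w})>0$, then $H+wA\succ0$ and*
$$\Phi(H+wA)\le\Phi(H)-\ln\big(1+g(1-e^{-w})\big).$$

**Proof.** We may assume $A\ne0$. The set of $w$ with $H+wA\succ0$ is an interval $(w_0,\infty)$ with $w_0<0$. On this interval put $f(w)=\Phi(H+wA)$ and $Y=Y(H+wA)$, so that $f'=-A\bullet Y$.

Work in an eigenbasis of $H+wA$, with eigenvalues $\lambda_a$, and let $\nu_a=1/(e^{\lambda_a}-1)$. The formula for the derivative of a matrix function [6, Section V.3] gives
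$$f''=\sum_{a,b}A_{ab}^2\,\frac{\nu_a-\nu_b}{\lambda_b-\lambda_a}=\sum_{a,b}A_{ab}^2\,\nu_a\nu_b\,\frac{e^{\lambda_b}-e^{\lambda_a}}{\lambda_b-\lambda_a},$$
where the quotients are read as limits at equal eigenvalues. By convexity of the exponential, the last quotient is at most
$$\tfrac12(e^{\lambda_a}+e^{\lambda_b})=1+\tfrac12(\nu_a^{-1}+\nu_b^{-1}).$$
Since $Y^{1/2}AY^{1/2}\succeq0$ and $A^2\preceq A$, it follows that
$$f''\le\operatorname{tr}(AYAY)+\operatorname{tr}(A^2Y)\le(A\bullet Y)^2+A\bullet Y=(f')^2-f'.$$

For $F=e^{-f}$ this says that $F''+F'\ge0$, so $e^wF'(w)$ is nondecreasing. Its value at zero is $gF(0)$. Integrating from zero in either direction yields
$$F(w)\ge F(0)\big(1+g(1-e^{-w})\big)\qquad(w>w_0).$$
Now $F(w)\to0$ as $w\downarrow w_0$, so $1+g(1-e^{-w_0})\le0$. The expression $1+g(1-e^{-w})$ increases with $w$, so every $w$ as in the statement exceeds $w_0$. Taking logarithms completes the proof. ◀

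### 4.2 Unit Costs

The next lemma bounds the mass of a repair. It allows an uneven error budget $Q$, which we will need for general costs.

▶ **Lemma 6.** *Let the pieces and the variables $\xi_s$ be as in Lemma 2. Let $\gamma\in(0,1/4]$, $\theta,h>0$ and $0\prec Q\preceq I$. Put $\sigma=1-e^{-\theta}$ and $\kappa=(1-2\gamma)\sigma/\theta$. There are random variables $y_s\in[0,p_s]$ such that, for every $S$,*
$$\sum_{s\le S}(\xi_s+y_s-\kappa p_s)A_s\succeq-\frac h\theta Q,$$
*and*
$$\mathbb E\sum_sy_s\le\frac2{\gamma\sigma}\Big(\ln\det Q^{-1}+\frac{\theta k}{e^h-1}\sum_sp_s\Big).$$

**Proof.** Split the pieces so that $p_s\le1/2$. Start from $H_0=hQ$. At piece $s$, let $g=A_s\bullet Y(H_{s-1})$. Put $y_s=p_s$ if $g>\gamma$, and $y_s=0$ otherwise. Then set
$$H_s=H_{s-1}+wA_s,\qquad w=\theta\big(\xi_s-\kappa(p_s-y_s)\big).$$
We show by induction that $H_s\succ0$ and that, conditionally on the earlier counts,
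$$\mathbb E[\Phi(H_s)]-\Phi(H_{s-1})\le-\tfrac12\gamma\sigma y_s.\tag{4}$$

*Case $g>\gamma$.* Here $w=\theta\xi_s\ge0$. By Lemma 5, the expected decrease of $\Phi$ is at least
$$\Pr[\xi_s\ge1]\ln(1+\gamma\sigma)\ge\tfrac34p_s\cdot\tfrac78\gamma\sigma\ge\tfrac12\gamma\sigma p_s.$$

*Case $g\le\gamma$.* Put $\tau=\sigma p_s\le1/2$. Then $w=\theta\xi_s-(1-2\gamma)\tau\ge-1/2$, so $u=1-e^{-w}$ lies in $[-1,1]$ and $|gu|\le1/4$. Lemma 5 gives $H_s\succ0$ and
$$\Phi(H_s)-\Phi(H_{s-1})\le-gu+g^2u^2\le-g(u-\gamma u^2).$$
Let $\mu=e^{-2\gamma\tau}$. The Poisson generating function gives $\mathbb Ee^{-w}=\mu$ and $\mathbb Ee^{-2w}=\mu^2e^{\sigma\tau}$. Therefore
$$\mathbb Eu=1-\mu\ge2\gamma\tau\mu,\qquad\mathbb Eu^2=(1-\mu)^2+\mu^2(e^{\sigma\tau}-1)\le(1-\mu)+\tfrac32\tau\mu.$$
Hence $\gamma\,\mathbb Eu^2\le\frac14\mathbb Eu+\frac34\mathbb Eu=\mathbb Eu$, which proves (4).

The matrix inequality in the lemma follows from $H_S\succ0$ and $\kappa\le1$.

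It remains to bound the total decrease of $\Phi$. For $q\in(0,1]$, concavity gives $1-e^{-hq}\ge q(1-e^{-h})$. Applying this to the eigenvalues of $Q$,
$$\Phi(H_0)\le\Phi(hI)+\ln\det Q^{-1}.$$
The function $-\ln(1-e^{-\lambda})$ is convex, with derivative $-1/(e^h-1)$ at $\lambda=h$. So the final matrix $H$ satisfies
$$\Phi(H)\ge\Phi(hI)-\frac{\operatorname{tr}(H-hI)}{e^h-1}\ge\Phi(hI)-\frac{\theta k\sum_s\xi_s}{e^h-1}.$$
The dimension enters only through $\Phi(hI)$, which cancels. Summing (4) over the pieces completes the proof. ◀

### 4.3 General Costs

We group the pieces by cost and repair each group separately. There may be arbitrarily many groups, so they cannot all have the full error budget. However, a group of small mass uses up the budget in only a few directions. A group of much larger mass can afford to do without the budget in those directions, at the price $\ln\det Q^{-1}$ in Lemma 6.

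**Proof of Lemma 2.** Put
$$M=\frac{48k}{\gamma^2\eta},\qquad h=\ln\Big(1+\frac{8kM}{\gamma\eta}\Big),\qquad\theta=\gamma,\qquad d=\frac h\gamma.$$
Then $D_0=1+2d$ and $d\ge1/\gamma$. In the notation of Lemma 6, $\sigma\ge\gamma/2$ and $\kappa\ge1-3\gamma$.

Going through the pieces by nonincreasing cost, and splitting where necessary, form groups $G_0,G_1,\dots$ such that $G_j$ has mass $M^j$. The last group may have less. Within each group, keep the original order of the pieces. Define $Q_{-1}=Q_0=I$ and, for $j\ge1$,
$$W_j=\sum_{s\in G_j}(\xi_s+2p_s)A_s,\qquad Q_j=Q_{j-2}(Q_{j-2}+W_j)^{-1}Q_{j-2}.$$
Then $0\prec Q_j\preceq Q_{j-2}\preceq I$, and $Q_{j-2}$ is independent of the counts in $G_j$. Set $y=0$ on $G_0$. For $j\ge1$, condition on $Q_{j-2}$ and define $y$ on $G_j$ by Lemma 6 with $Q=Q_{j-2}$.

*Cost.* Let $L_j=\ln\det Q_j^{-1}$. Then
$$L_j=2L_{j-2}+\ln\det(Q_{j-2}+W_j)\le2L_{j-2}+\operatorname{tr}W_j.$$
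Since $\mathbb E\operatorname{tr}W_j\le3kM^j$ and $M\ge2$, induction gives $\mathbb EL_j\le6kM^j$. By Lemma 6,
$$\mathbb E\sum_{s\in G_j}y_s\le\frac{24k}{\gamma^2}M^{j-2}+\frac{4k}{\gamma(e^h-1)}M^j=\eta M^{j-1}.$$
The group $G_{j-1}$ has mass $M^{j-1}$, and its pieces cost at least as much as those of $G_j$. So the repair of $G_j$ has expected cost at most $\eta\sum_{s\in G_{j-1}}c_sp_s$. Summing over $j$ gives the cost bound.

*Coverage.* Fix $S$ and $j\ge1$. Write $Q=Q_{j-2}$, $W=W_j$, and
$$P=\kappa\sum_{s\in G_j,\,s\le S}p_sA_s,\qquad Z=\sum_{s\in G_j,\,s\le S}(\xi_s+y_s)A_s.$$
We know that $P\preceq Z+dQ$ and $P+Z\preceq W$.

Write $N[u]=u^TNu$. For $N\succeq0$ we have $N[u\pm v]\le(1+\gamma)N[u]+(1+1/\gamma)N[v]$. For any decomposition $w=u+v$ of a vector $w$, this gives
$$P[w]\le(1+\gamma)\big(Z[u]+dQ[u]\big)+(1+1/\gamma)P[v],$$
$$Z[u]\le(1+\gamma)Z[w]+(1+1/\gamma)Z[v].$$
Combining the two and using $1/\gamma\le d$,
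$$(1+\gamma)^{-2}P[w]\le Z[w]+d\big(Q[u]+W[v]\big).$$
Choose $v=(Q+W)^{-1}Qw$. Then $Q[u]+W[v]=(Q_{j-2}-Q_j)[w]$, which is the quadratic form of the parallel sum of $Q$ and $W$. Since $\kappa(1+\gamma)^{-2}\ge1-5\gamma$, we obtain
$$\sum_{s\in G_j,\,s\le S}\big(\xi_s+y_s-(1-5\gamma)p_s\big)A_s\succeq-d\,(Q_{j-2}-Q_j).$$
The errors telescope over even and over odd $j$, to a total of at most $2dI$. The group $G_0$ has mass at most one and adds an error of at most $I$. ◀

## 5 Box Constraints

When each matrix can be bought only once, exact coverage has an unbounded integrality gap even in dimension one [13]. A small loss in coverage is enough to recover a dimension-free bound.

▶ **Theorem 7.** *Given $k\ge1$ and $\delta\in(0,1)$, any $k$-bounded input with $x^{(t)}\in[0,1]^n$ can be rounded online to vectors $z^{(t)}\in\{0,1\}^n$ such that, with probability one,*
$$\mathcal A_tz^{(t)}\succeq(1-\delta)\mathcal A_tx^{(t)}-\delta I.$$
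*The expected cost is $O(\delta^{-1}\log2k)\,c\cdot x^{(t)}$.*

**Proof.** Take $\varepsilon=1/2$ and $L=12D/\delta$. Apply Theorem 1 to $x'=\min\{1,Lx\}$, obtaining $z'$, and output $z=\min\{1,z'\}$. The expected cost is at most $\frac32L\,c\cdot x$.

Since $z\ge z'/6$, we have $\mathcal A_tz\succeq\frac1{12}\mathcal A_tx'-\frac D6I$. Also $z\ge\mathbf 1_F$, where $F=\{i:Lx_i\ge1\}$. Combining these two bounds with weights $12/L$ and $1-12/L$,
$$\mathcal A_tz\succeq\mathcal A_t\Big(\frac{x'}L+\Big(1-\frac{12}L\Big)\mathbf 1_F\Big)-\frac{2D}LI\succeq(1-\delta)\mathcal A_tx-\delta I.\qquad◀$$

## 6 An Application: Quantum Hypergraph Covering

In online quantum hypergraph covering, the algorithm receives only the matrices. It must maintain a nondecreasing integer vector with $\mathcal A_tz^{(t)}\succeq I$. We allow arbitrary costs and assume $n\ge2$. We use the following result of Elad, Kale and Naor [10, Theorem 1 and Section 5.1]: a deterministic online algorithm maintains a nondecreasing fractional cover whose cost is $O(\log n)$ times the fractional optimum.

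### 6.1 The Competitive Ratio

▶ **Theorem 8.**

- *Suppose a $k$-bounded input satisfies $\mathcal A_tx^{(t)}\succeq B^{(t)}\succeq\beta I$ for all $t$, where $k$ and $\beta>0$ are known. It can be rounded online so that $\mathcal A_tz^{(t)}\succeq B^{(t)}$ with probability one. The loss in expected cost is at most $\frac{1+\varepsilon}{1-\varepsilon}(1+D/\beta)$, with $\varepsilon$ and $D$ as in Theorem 1.*
- *Online quantum hypergraph covering on $k$-bounded inputs has a randomized $O(\log n\log2k)$-competitive algorithm, which need not know $k$.*

**Proof.** Apply Theorem 1 to $\frac{1+D/\beta}{1-\varepsilon}\,x$. Then
$$\mathcal A_tz^{(t)}\succeq(1+D/\beta)B^{(t)}-DI\succeq B^{(t)}.$$

For the second claim, round the fractional cover with $\beta=1$ and $\varepsilon=1/2$. If $k$ is unknown, use the smallest bound of the form $2^{2^a}$, $a\ge0$, that is valid so far. When the bound changes, keep all purchases and restart the rounding on the current input. The run with index $a$ has expected cost $O(2^a)\,c\cdot x^{(t)}$, and these costs sum to $O(\log2k)\,c\cdot x^{(t)}$. ◀

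In the normalization of [10], the identity is covered by matrices with eigenvalues at most $R$. If their traces are at most $kR$, then taking $\beta=1/R$ gives a loss of $O(1+R\log2k)$ in place of $O(R(\log m+\log n))$. For fixed $k$, a suitable choice of $\varepsilon$ makes the loss tend to one as $R\to0$.

▶ **Theorem 9.** *For matrices of rank at most one, the optimal randomized competitive ratio of online quantum hypergraph covering is $\Theta(\log n)$. The lower bound holds with unit costs.*

**Proof.** The upper bound is Theorem 8 with $k=1$. For the lower bound we encode the usual halving adversary for set cover by vectors.

Let $d$ be a power of two and let $w^*\in\{0,1\}^d$ be uniformly random. For $w\in\{0,1\}^d$ and $\chi\in\{\pm1\}^d$, define a vector $v_{w,\chi}\in\mathbb R^d$. Its $t$-th coordinate is $\chi_t/\sqrt d$ if $w$ and $w^*$ agree on the first $t$ bits, and zero otherwise. Step $t$ reveals coordinate $t$, and the $n=4^d$ matrices are $v_{w,\chi}v_{w,\chi}^T$. Taking $w=w^*$ and letting $\chi$ range over the rows of a Hadamard matrix gives a cover of size $d$.

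After step $t$, the $t$-th diagonal entry forces the algorithm to own at least $d$ vectors whose label $w$ agrees with $w^*$ on the first $t$ bits. Bit $t+1$ of $w^*$ is independent of everything seen so far. So, in expectation, at least $d/2$ of these vectors first disagree with $w^*$ at bit $t+1$. These collections are disjoint for different $t$, and the expected cost is at least $d(d-1)/2$. Other values of $n$ follow by duplicating matrices. ◀

### 6.2 The Sharp Rounding Loss for Unit Costs

▶ **Theorem 10.** *Suppose that all costs are one and that $k\ge e^4$ is known. Every $k$-bounded input with $\mathcal A_tx^{(t)}\succeq I$ for all $t\ge1$ can be rounded online so that $\mathcal A_tz^{(t)}\succeq I$ with probability one and*
$$\mathbb E\|z^{(t)}\|_1\le\big(\ln k+O(\ln\ln k)\big)\|x^{(t)}\|_1.$$
*A loss of $(1-o(1))\ln k$ is necessary, even offline and for diagonal matrices.*

**Proof.** Put $\lambda=\ln k$, $\gamma=1/\lambda$, $\theta=\ln\lambda$ and $h=\ln(1+k\lambda^4)$. Define $\sigma$ and $\kappa$ as in Lemma 6, so that $\sigma=1-\gamma$. Set
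$$\delta=\gamma\kappa,\qquad\rho=\frac{h/\theta+3}{\kappa-\delta}=\frac{h+3\theta}{(1-\gamma)^2(1-2\gamma)}=\lambda+O(\ln\lambda).$$

For each piece of the input $\rho x$, buy a Poisson number $\xi_s$ of copies, with mean equal to its mass. Run Algorithm 1 on $\rho x$ with parameter $\delta$ and demands
$$C_t=\kappa\rho\,\mathcal A_tx^{(t)}-\mathcal A_t\xi^{(t)}-(h/\theta)I.$$
For any horizon $T$, apply Lemma 6 with $Q=I$ and the matrices $A_i^{(T)}$, and pass to top-left blocks. This verifies the hypothesis of Lemma 3. Consequently, at every step,
$$\mathcal A_t(\xi^{(t)}+r^{(t)})\succeq(\kappa-\delta)\rho\,\mathcal A_tx^{(t)}-(h/\theta+1)I\succeq2I,$$
$$\mathbb E\|r^{(t)}\|_1\le\ln(2/\delta)\,\frac{2\theta\rho}{\gamma\sigma\lambda^4}\,\|x^{(t)}\|_1=O\Big(\frac{\ln^2\lambda}{\lambda^2}\Big)\|x^{(t)}\|_1.$$

Now apply Theorem 1, with fresh randomness and $\varepsilon=1/2$, to the input $2Dr$. Here $1\le D=O(\lambda)$. The output $z'$ satisfies
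$$\mathcal A_tz'\succeq\tfrac1D\mathcal A_tz'\succeq\mathcal A_tr^{(t)}-I,$$
and its expected size is at most $3D\,\mathbb E\|r^{(t)}\|_1=O(1)\|x^{(t)}\|_1$. So $z=\xi+z'$ is the required cover.

The lower bound is the standard gap example for set cover. Take $k$ elements and $k$ sets, and put each element in each set independently with probability $p=1/\ln k$. With high probability every element lies in $(1-o(1))pk$ sets, so there is a fractional cover of size $(1+o(1))/p$.

Fix $\alpha\in(0,1)$. A given family of $\lfloor(1-\alpha)(\ln k)/p\rfloor$ sets is a cover with probability at most $\exp(-k^{\alpha-o(1)})$. There are only $\exp(O(\ln^3k))$ such families, so with high probability none of them is a cover. ◀

## References

1. R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3):569–579, 2002.
2. Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 186, 2021.
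3. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2), 2009.
4. W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 26, 1969.
5. J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.
6. R. Bhatia. *Matrix Analysis*. Springer, 1997.
7. N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2):270–286, 2009.
8. C. Chekuri and K. Quanrud. On approximating (sparse) covering integer programs. In *SODA*, 2019.
9. A. Chen, D. G. Harris, and A. Srinivasan. Partial resampling to approximate covering integer programs. In *SODA*, 2016.
10. N. Elad, S. Kale, and J. Naor. Online semidefinite programming. In *ICALP*, article 40, 2016.
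11. E. Ezeunala and H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266, 2026.
12. E. Grigorescu, Y.-S. Lin, S. Silwal, M. Song, and S. Zhou. Learning-augmented algorithms for online linear and semidefinite programming. arXiv:2209.10614, 2022.
13. A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. In *ICALP*, pages 436–448, 2012.
14. A. Jadbabaie, A. Saberi, and S. Sra. Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855, 2026.
15. T. Kathuria. A walk from free probability to matrix discrepancy III: Higher rank Kadison–Singer and spectrally thin trees. arXiv:2609.21279, 2026.
16. S. Korman. *On the use of randomization in the online set cover problem*. Master's thesis, Weizmann Institute of Science, 2004.
17. L. C. Lau and H. Zhou. A spectral approach to network design. arXiv:2003.07810, 2020.
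18. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13(4), 1975.
19. A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1), 2015.
20. A. Nikolov, H. Tang, and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.
21. A. Srinivasan. Improved approximation guarantees for packing and covering integer programs. *SIAM Journal on Computing*, 29(2), 1999.
22. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.
23. A. Wigderson and D. Xiao. Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. *Theory of Computing*, 4, 2008.
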